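# Rank Linkage: Learning Bradley–Terry–Luce Scores at the Oracle Rate on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison between two badly mismatched items says almost nothing about the ratio of their scores. The best pairs to compare therefore depend on the scores one is trying to learn. When only the edges of a given graph may be compared, the informative pairs can be a tiny, hidden fraction of the permitted ones.

We show that finding them costs only a polylogarithmic factor. Under the Bradley–Terry–Luce model, let $\Gamma$ be the least number of comparisons with which a designer *who knows the scores* can bring the Cramér–Rao bound for every log score ratio down to one. We give a polynomial-time adaptive algorithm, Rank Linkage, that knows only the graph. With probability $1-\delta$ it estimates all log ratios among $n$ items to within $\varepsilon$ from

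$$O\big(\Gamma\varepsilon^{-2}\log(n/\delta)\big)+\Gamma\,\mathrm{polylog}(\Gamma/\delta)$$

comparisons. Every reliable algorithm needs $\Omega(\Gamma\varepsilon^{-2}\log(1/\delta))$ comparisons on every instance. Both bounds hold for all connected graphs and all positive scores, with no condition on spectral gap, degrees or dynamic range. Fixing the comparisons in advance can be worse by a factor of order $n$.

## 1. Introduction

Rating systems turn the outcomes of games, or choices between products, into numerical scores. Their operators can often decide which comparison happens next, within limits: players must be available at the same time, and products must be substitutes. These limits form a graph of permitted pairs. Within this graph, evenly matched pairs are informative and lopsided pairs are not, and at the outset nobody knows which are which.

Negahban, Oh and Shah (2017) showed that Rank Centrality learns Bradley–Terry–Luce (BTL) scores to normalized Euclidean error $\varepsilon$ from $O(b^5\kappa^2\xi^{-2}\varepsilon^{-2}n\log n)$ comparisons spread evenly over a graph. Here $b$ is the ratio of the largest score to the smallest, $\kappa$ is the corresponding ratio of degrees, and $\xi$ is the spectral gap. They treated $b$ as a constant, tested their algorithm against the Cramér–Rao bound, and advised anyone able to choose the pairs to aim for a large spectral gap.

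This leaves a basic question. For an arbitrary graph and arbitrary scores, how many comparisons are really needed? We seek one algorithm that (a) runs in polynomial time, (b) knows nothing about the scores, and (c) uses nearly as few comparisons as the best design tailored to the true scores. We prove that such an algorithm exists.

**Related work.** Most of the theory takes the comparisons as given. Chen et al. (2019) obtained optimal entrywise rates on random graphs with bounded dynamic range. General graphs were studied by Shah et al. (2016), Hendrickx et al. (2020) and Chen (2023), and recently by Han, Luo and Xu (2026) and Yang and Ma (2026). These papers bound the error of a fixed design in terms of its spectrum or effective resistances.

The best design for known parameters is called locally optimal (Chernoff 1953; for the BTL model, Graßhoff and Schwabe 2008). The usual way to approach it is to compute a pilot estimate and optimize the design for the pilot (Chaudhuri et al. 2015). The difficulty is the cost of the pilot. In logistic models, bounds on this cost typically involve the inverse variance of the least informative observation (Jun et al. 2021), which here can be of order $b$. When every pair may be compared, Chierichetti et al. (2026) learn choice probabilities with $O(n\log n)$ queries at fixed accuracy.

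Restricted adaptive comparisons are the subject of *generalized sorting* (Huang et al. 2011; Kuszmaul and Narayanan 2021; Behnezhad and Ferrante 2026). Following a near-linear bound of Khanna, Putterman and Song, Daliri and Mackey (2026) showed that $O(n\log n)$ comparisons suffice, and arXiv:2612.27929 achieves this in polynomial time. That problem is noiseless and promises that consecutive items in the ranking can be compared. We have no such promise, so the directions of the edges need not even determine the ranking. We do not use these results.

**Our contributions.** We determine the adaptive sample complexity of BTL score estimation on every instance, up to a polylogarithmic factor (Theorems 1 and 2). For small $\varepsilon$ and $\delta$ the factor is an absolute constant. To our knowledge, no such guarantee was known for general graphs. We also express the complexity through packing numbers of a natural metric (Proposition 1).

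The main work is a pilot whose cost is within a polylogarithmic factor of the oracle budget. It rests on a search theorem (Theorem 3). Suppose that each of $k$ groups of items has an informative partner hidden among the other groups. One group may need order $k$ probes to find its partner. We show that almost all groups can find one with $k\,\mathrm{polylog}$ probes in total.

Several ingredients are borrowed:

- The final estimator combines inverse sampling (Haldane 1945), least squares on log ratios (Hendrickx et al. 2020) and sampling by resistance (Spielman and Srivastava 2011).
- The pilot uses the allocation of Elfving (1952) along paths and ball growing in the manner of Awerbuch (1985).
- The search describes a large structure through a few sampled nodes, as in the container method (Kleitman and Winston 1982), and uses boosting (Freund and Schapire 1997). Its Fourier step is related to ranking by phases (Cucuringu 2016) and to the decomposition of order matrices by Hazan et al. (2012).

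**Organization.** Section 2 gives the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked, and $[n]=\{1,\dots,n\}$. For conductances $q=(q_e)$, we write $\mathcal L_q$ for the weighted Laplacian and $R_q(i,j)$ for the effective resistance. Dirichlet's principle states that

$$\frac1{R_q(i,j)}=\min\Big\{\sum_e q_e(\nabla_e v)^2:\ v_i=0,\ v_j=1\Big\},\tag{1}$$

where $\nabla_ev$ is the difference of $v$ across $e$. Some minimizer takes values in $[0,1]$. Running times count arithmetic operations.

## 2. Model, Problem Statement and Algorithm

### 2.1 Model

**Comparisons.** We are given a connected graph $G=([n],E)$ with $n\ge2$. Item $i$ has an unknown score $w_i=e^{\theta_i}$. At each step the algorithm picks an edge $\{i,j\}$, and $j$ wins with probability $w_j/(w_i+w_j)$, independently of the past.

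An estimate $\hat\theta$ is *$\varepsilon$-accurate* if

$$|(\hat\theta_j-\hat\theta_i)-(\theta_j-\theta_i)|\le\varepsilon\quad\text{for all }i,j.$$

Every normalized score $w_i/\sum_jw_j$ is then correct within a factor $e^\varepsilon$. In particular, the normalized Euclidean error used by Negahban et al. is at most $e^\varepsilon-1$.

**The oracle budget.** For an edge $e=(i,j)$, let $\Delta_e=\theta_j-\theta_i$, and define its *length*

$$\ell_e=\sqrt{w_i/w_j}+\sqrt{w_j/w_i}=2\cosh(\Delta_e/2).$$

We have $\max\{2,|\Delta_e|,e^{|\Delta_e|/2}\}\le\ell_e\le2e^{|\Delta_e|/2}$. Changing $\Delta_e$ by $s$ changes $\ell_e$ by a factor of at most $e^{|s|/2}$. Let $d$ be the shortest-path metric for these lengths.

One comparison on $e$ carries Fisher information $\ell_e^{-2}$ about $\Delta_e$. A design with $q_e\ell_e^2$ comparisons on each edge thus has information matrix $\mathcal L_q$, and its Cramér–Rao bound for $\theta_j-\theta_i$ is $R_q(i,j)$. The *oracle budget* is

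$$\Gamma=\Gamma(G,w)=\min\Big\{\sum_{e\in E}q_e\ell_e^2:\ q\ge0,\ R_q(i,j)\le1\text{ for all }i,j\Big\}.\tag{2}$$

For known lengths this is a semidefinite program.

### 2.2 Rank Linkage

An *$m$-race* on $e=(i,j)$ compares $i$ and $j$ until each has won at least $m$ times. The algorithm assigns each comparison an artificial, independent $\mathrm{Exp}(1)$ duration. Let $S_i$ be the elapsed time at the $m$th win of $i$. The race returns $Y_e=\log(S_i/S_j)$, which we shall see is unbiased for $\Delta_e$.

> **Rank Linkage**
>
> **Input:** $G,\varepsilon,\delta$. **Output:** $\hat\theta$.
>
> 1. Compute a $1$-accurate pilot estimate (Section 4.1.2).
> 2. Solve (2) for the estimated lengths. Scale the solution by order $\varepsilon^{-2}\log(n/\delta)$ and round it to integers $m_e$ (Section 4.1).
> 3. Run an $m_e$-race on each edge with $m_e>0$. Return a minimizer of $\sum_e m_e(Y_e-\nabla_e\hat\theta)^2$.

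The pilot maintains clusters within which score ratios are approximately known. At scale $r$ it finds edges of length $O(r)$ between clusters and uses them to form fewer, larger clusters. Testing an edge costs about $r^2$ comparisons, and there will be $O(\Gamma/r^2)$ clusters. We can therefore afford only polylogarithmically many tests per cluster, however many edges it has.

## 3. Main Results

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/4$.

### 3.1 Rank Linkage: Sample bound for general graphs

**Theorem 1.** *For every connected graph $G$ and every positive score vector $w$, with probability at least $1-\delta$, Rank Linkage returns an $\varepsilon$-accurate estimate after at most*

$$C\,\frac{\Gamma}{\varepsilon^2}\log\frac n\delta+C\,\Gamma\log^C\frac\Gamma\delta$$

*comparisons. Its running time is then polynomial in this bound. The algorithm is not given $\Gamma$ or any bound on the scores.*

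### 3.2 Information-theoretic lower bound

Call an algorithm *reliable near $w$* if it is $\varepsilon$-accurate with probability at least $1-\delta$ whenever the log scores are within $3\varepsilon$ of $\theta$ in every coordinate. Such an algorithm may be designed with full knowledge of $w$.

**Theorem 2.** *(a) For every $G$ and $w$, an algorithm reliable near $w$ makes at least $c\,\Gamma\varepsilon^{-2}\log(1/\delta)$ comparisons in expectation under $w$.*

*(b) For all large $n$ there is a score vector on the complete graph with $\Gamma\le Cn$ and the following property. An algorithm that fixes its comparisons in advance and is reliable near every relabeling of this vector makes at least $c\,n^2\varepsilon^{-2}\log(1/\delta)$ comparisons.*

### 3.3 The size of the oracle budget

Call a set *$r$-separated* if its pairwise distances under $d$ exceed $r$. Let $\Lambda$ be the supremum of $|S|r^2$ over all $r$ and all $r$-separated sets $S$ with $|S|\ge2$.

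**Proposition 1.** *We have $n/2\le\Lambda/8\le\Gamma\le C\Lambda\log^2\Lambda$. Also $\Gamma\le2n\max_{i,j}d(i,j)^2$.*

**Remarks.** First, Rank Linkage is within a factor $\mathrm{polylog}(\Gamma/\delta)$ of optimal on every instance. It is within an absolute constant when $\delta\le1/n$ and $\varepsilon\le\log^{-C}(\Gamma/\delta)$.

Second, suppose any two items are joined by a chain of $\mathrm{polylog}(n)$ permitted pairs, each with a bounded score ratio. Then $n\varepsilon^{-2}\mathrm{polylog}(n/\delta)$ comparisons suffice. This holds even if the chains are hidden among order $n^2$ lopsided pairs and $b$ is superpolynomial.

### 3.4 Searching for informative pairs

The pilot relies on the following problem. There are $k$ nodes with hidden positions $\phi_u\in\{0,\dots,M\}$, where $2\le k\le M$. Each ordered pair $(u,x)$ has a known target set $T_{ux}\subseteq\mathbb Z$. It also has a fixed outcome, which a *probe* reveals. There are three kinds of outcome:

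- A *hit* reports an interval that lies in $T_{ux}$ and contains $\phi_x-\phi_u$.
- A *miss* reports a maximal interval of $\mathbb Z\setminus T_{ux}$ that contains $\phi_x-\phi_u$.
- A *near miss* reports nothing further.

Hits and near misses are called *links*. A node $u$ *fails* if some pair $(u,x)$ is a hit but the algorithm finds no link $(u,x')$.

**Theorem 3.** *Let $0<\gamma<1$ and $L=\log(3M)$. There is a randomized algorithm that makes at most $Ck(L/\gamma)^C$ probes, runs in time polynomial in $M/\gamma$, and leaves at most $\gamma k$ failed nodes in expectation.*

Run the algorithm $h$ times with parameter $\gamma/2$ and pool the links. By Markov's inequality, at most $\gamma k$ nodes then fail, except with probability $2^{-h}$. We use the theorem in this form.

## 4. Proofs

We first deduce Theorem 1 from Theorem 3 and Proposition 1. We then prove Theorem 3, which is the core of the paper, and finally Theorem 2 and Proposition 1.

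### 4.1 Proof of Theorem 1: General graphs

We need two lemmas.

**Lemma 1.** *Run an $m_e$-race on every edge with $m_e>0$. Suppose $R=R_m(i,j)<\infty$. The weighted least-squares estimate of $\theta_j-\theta_i$ has error greater than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(16R)}$. With probability at least $1-\delta$, the races use at most*

$$C\Big(\sum_em_e\ell_e^2+\log(1/\delta)\max_{e:\,m_e>0}\ell_e^2\Big)$$

*comparisons.*

**Lemma 2.** *With probability at least $1-\delta/2$, the pilot returns a $1$-accurate estimate using at most $C\Gamma\log^C(\Gamma/\delta)$ comparisons, in time polynomial in this bound.*

*Proof of Theorem 1.* Suppose the pilot succeeds. Its squared lengths $\hat\ell_e^{\,2}$ are within a factor $3$ of $\ell_e^2$. Solving (2) approximately with these lengths gives conductances $q$ with all resistances at most $1$ and with

$$\hat\Gamma:=\sum_eq_e\hat\ell_e^{\,2}\le C\Gamma.$$

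By (1), the Laplacian of any single edge of unit conductance is $\preceq\mathcal L_q$. The edges with $\hat\ell_e^{\,2}>2\hat\Gamma$ have total conductance at most $1/2$. Deleting them therefore leaves conductances $q'$ with $\mathcal L_{q'}\succeq\mathcal L_q/2$.

Let $A=64\varepsilon^{-2}\log(4n^2/\delta)$. Round each $Aq'_e$ independently to an adjacent integer $m_e$, preserving its mean.

We use the matrix Chernoff bound (Tropp 2012). If independent positive semidefinite matrices of dimension at most $n$ have norm at most $\rho$, and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $ne^{-1/(8\rho)}$. View $\mathcal L_m$ as a sum of unit edges, and normalize by $A\mathcal L_{q'}$ on the complement of the constant vectors. We may take $\rho=2/A$. Hence, except with probability $ne^{-A/16}$,

$$\mathcal L_m\succeq A\mathcal L_q/4,\qquad\text{so that}\qquad R_m(i,j)\le4/A\ \text{ for all }i,j.$$

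By Markov's inequality, $\sum_em_e\hat\ell_e^{\,2}\le2A\hat\Gamma$ with probability at least $1/2$. Both properties can be checked without making comparisons. After $C\log(1/\delta)$ attempts, we have a rounding with both properties, except with probability $\delta/8$.

By Lemma 1 and a union bound, the output is $\varepsilon$-accurate except with probability $n^2e^{-A\varepsilon^2/64}=\delta/4$. Every raced edge has $\ell_e^2\le C\Gamma$, so the races use at most $CA\Gamma$ comparisons except with probability $\delta/8$. Adding the cost of the pilot proves the theorem. ∎

#### 4.1.1 Proof of Lemma 1

In artificial time, the wins of the two players are independent Poisson processes with rates proportional to their scores. Hence $Y_e=\Delta_e+\zeta_e$, where $\zeta_e$ is the log ratio of two independent standard gamma variables of shape $m_e$. Euler's product for the gamma function gives, for $|s|\le m_e/2$,

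$$\mathbb Ee^{s\zeta_e}=\prod_{l\ge m_e}(1-s^2/l^2)^{-1}\le e^{4s^2/m_e}.$$

The least-squares error is $\sum_ef_e\zeta_e$, where $f$ is the unit electrical flow from $i$ to $j$. This flow has energy $\sum_ef_e^2/m_e=R$. No voltage drop exceeds $R$, so $|f_e|\le m_eR$. For $t=\varepsilon/(8R)$, each tail therefore has probability at most $e^{4t^2R-t\varepsilon}=e^{-\varepsilon^2/(16R)}$.

The number of comparisons until a given endpoint of $e$ has $m_e$ wins is a sum of $m_e$ independent geometric variables, each with mean at most $\ell_e^2$. Apply Bernstein's inequality to the total for the first endpoints of all edges, and again to the total for the second endpoints. The sum of these totals bounds the cost. ∎

#### 4.1.2 Proof of Lemma 2

The pilot runs through levels $j=0,1,\dots$, with scale $r=16^j$. Let $\eta=1/(20\log_2n)$. At the start of level $j$ it holds:

- a partition of the items into $k=k_j$ clusters, each with a center;
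- an offset $o_i$ for every item;
- a subgraph $H\subseteq G$ with estimated lengths $\hat\ell_e$, whose shortest-path distance is $\hat d$.

Write $\bar\imath$ for the center of the cluster of $i$. We maintain three invariants.

- **(I1)** $|o_i-(\theta_i-\theta_{\bar\imath})|\le\eta\sum_{l=1}^j1/(2l^2)\le\eta$.
- **(I2)** $\ell_e/2\le\hat\ell_e\le2\ell_e$ for every $e\in H$.
- **(I3)** $\hat d(i,\bar\imath)\le150r$.

Initially the clusters are singletons, the offsets are zero and $H$ has no edges. When $k=1$ the pilot returns the offsets, which are $1$-accurate by (I1).

Level $j$ is allowed error probability $\delta/(4(j+1)^2)$, divided among the $O(n^2)$ randomized estimates and searches below. These allowances sum to less than $\delta/2$. We work on the event that all the estimates and searches meet their guarantees. Here "polylog" means a fixed polynomial in $\log(nr/\delta)$.

*Step 1: Readings.* Let $t_0=\lceil2\log r\rceil$, so that every edge of length at most $r$ has $|\Delta_e|\le t_0$. Let $\mathrm{clip}$ denote truncation to $[-t_0-13,\,t_0+13]$. The *reading* $\hat\Delta_e$ is the clipped empirical log odds from $r^2\,\mathrm{polylog}$ comparisons on $e$.

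Within the clipping range, both winning probabilities are at least $c/r^2$. The multiplicative Chernoff bound, together with monotonicity outside the range, gives

$$|\hat\Delta_e-\mathrm{clip}(\Delta_e)|\le\eta.$$

We regard the readings of all edges as drawn at the start of the level, and we pay only for those we inspect.

For a cluster $u$, let $\phi_u$ be the integer part of its center's log score. For an edge $e=(i,i')$ from cluster $u$ to cluster $x$, let $\tau_e$ be a nearest integer to $o_i-o_{i'}$. Put $\tilde\Delta_e=\phi_x-\phi_u-\tau_e$. By (I1),

$$|\tilde\Delta_e-\Delta_e|\le2,\qquad|\hat\Delta_e-\mathrm{clip}(\tilde\Delta_e)|\le2.\tag{3}$$

*Step 2: Probes.* To probe two distinct clusters $u,x$, sort the edges between them by increasing $\tau_e$, hence by decreasing $\tilde\Delta_e$. Add sentinels at $\tau=-\infty$ and $\tau=+\infty$, with readings $t_0+13$ and $-t_0-13$. Binary search uses $O(\log n)$ readings to find consecutive entries $e,e'$ with $\hat\Delta_e\ge0>\hat\Delta_{e'}$.

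Let $\sigma(u,x)=\min\{\hat\Delta_e,-\hat\Delta_{e'}\}$, and call an entry attaining this minimum the *best edge*. We do this once per unordered pair, so $\sigma$ is symmetric. By (3) and the monotonicity of $\tilde\Delta$,

$$\sigma(u,x)\le t_0+4\quad\text{if some edge between $u$ and $x$ has length at most }r.\tag{4}$$

Given a threshold $t\in\{t_0+4,\,t_0+8\}$ and a set of *eligible* ordered pairs, we form a search problem. An ineligible pair has an empty target set and is declared a miss. An eligible pair has target set

$$T_{ux}=\bigcup_f\,[\tau_f-t-2,\ \tau_f+t+2],$$

where $f$ ranges over the edges from $u$ to $x$. Its outcome is defined as follows.

- If $\sigma\le t$, it is a hit. By (3), the interval of the best edge contains $\phi_x-\phi_u$.
- If $\sigma>t+4$, it is a miss. By (3), $\tau_e+t+2<\phi_x-\phi_u<\tau_{e'}-t-2$.
- Otherwise it is a near miss.

The invariants give $|o_i|\le300r+1$, so all target sets lie in $[-B,B]$ for a known $B\le Cr$. Shrinking every gap larger than $B+1$ between consecutive values of $\phi$ down to $B+1$ keeps all outcomes valid. After a translation, Theorem 3 therefore applies with $M=n(B+1)$.

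A link has $\sigma\le t_0+12$, so the reading of its best edge is within $\eta$ of that edge's true gap. Together with the offsets, it gives the difference between the log scores of the two centers to within $3\eta$.

*Step 3: Finding links.* Let $Q=2\lfloor\log_2k\rfloor+1$. We run $Q+1$ searches with $\gamma=1/(1024(Q+1))$. The links found are added to an initially empty undirected *link graph* on the clusters. Call a cluster *bad* if it fails in any of these searches. At most $k/1024$ clusters are bad. The algorithm does not know which they are.

Searches $h=0,\dots,Q-1$ use $t=t_0+8$. Let $b_h(u)$ be the number of clusters within $h$ hops of $u$ just before search $h$. The pair $(u,x)$ is eligible if the two clusters are more than $2h$ hops apart and $b_h(x)\ge b_h(u)$.

If $u$ finds a link, its ball absorbs a disjoint ball that is at least as large, so $b_{h+1}(u)\ge2b_h(u)$. Thus $u$ finds links in at most $\lfloor\log_2k\rfloor$ of these searches.

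Call two clusters *remote* if they are more than $2Q$ hops apart after these $Q$ searches. We claim that

$$\text{if $u,x$ are remote and }\sigma(u,x)\le t_0+8,\text{ then $u$ or $x$ is bad.}\tag{5}$$

Indeed, in each search one of $(u,x)$ and $(x,u)$ is an eligible hit. If neither cluster were bad, they would succeed at least $Q$ times between them, which is too many.

The last search uses $t=t_0+4$, and its eligible pairs are the remote ones. By (5), every link it finds has a bad endpoint.

*Step 4: New clusters.* Add to $H$ every missing edge whose endpoints lie in clusters at most $2Q$ hops apart in the final link graph. Summing along the links estimates the gap of such an edge to within $(6Q+2)\eta\le1$. This gives a length estimate satisfying (I2).

Let $S$ be a maximal $r$-separated set for the true metric $d$. We claim that every item is within $\hat d$-distance $1052r$ of $S$ or of the center of a bad cluster.

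To see this, follow a path of true length at most $r$ from the item to $S$. If the path lies in $H$, its estimated length is at most $2r$. Otherwise its first missing edge leaves some cluster $u$ for a remote cluster. We have then reached $u$ within distance $2r$, and if $u$ is bad we are done by (I3).

If $u$ is not bad, then by (4) it had a hit in the last search and so found a link. The other end of that link is bad. Its best edge lies in $H$ and has $|\Delta_e|\le t_0+9$, so $\hat\ell_e\le600r$. Go to the center of $u$, from there to this edge, across it, and on to the bad center. By (I3), the total length is at most $2r+3\cdot150r+600r=1052r$. This proves the claim.

Choose greedily a maximal set of old centers whose pairwise $\hat d$-distances exceed $2104r$. These are the new centers. No two of them are within $1052r$ of the same point, so

$$k_{j+1}\le|S|+k_j/1024.\tag{6}$$

Attach each remaining old center, with its cluster, to a new center by a path in $H$ of estimated length at most $2104r$. This preserves (I3), because $150r+2104r\le150\cdot16r$.

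On each such path, run races with $m_e=\lceil A'r/\hat\ell_e\rceil$, where $A'$ is a sufficiently large polylog. The path has resistance at most $2104/A'$, and $\sum_em_e\ell_e^2\le CA'r^2$. By Lemma 1 we learn the difference between its endpoints to within $\eta/(2(j+1)^2)$, using $r^2\,\mathrm{polylog}$ comparisons. Adding this difference to the offsets of the attached cluster preserves (I1).

*Step 5: Cost.* Level $j$ uses $k_jr^2\,\mathrm{polylog}$ comparisons. Put $E_j=(k_j-1)256^j$. Proposition 1 gives $E_0\le2\Gamma$ and $|S|-1\le8\Gamma/r^2$. For $k_j\ge2$ we have $k_j\le2(k_j-1)$, so (6) yields

$$E_{j+1}\le2048\,\Gamma+E_j/2.$$

Hence $E_j\le4096\,\Gamma$ throughout, and every executed level has $k_jr^2\le8192\,\Gamma$. There are thus $O(\log\Gamma)$ levels, each using at most $C\Gamma\log^C(\Gamma/\delta)$ comparisons. Since $M\le Cnr$ is polynomial in $\Gamma$, the running time is as claimed. ∎

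### 4.2 Proof of Theorem 3: Search

Each node keeps a list of possible partners, and we halve all the lists together. When the lists have size $D$, we can afford to probe about $(k/D)\,\mathrm{polylog}$ of them completely. The next lemma shows that such a sample teaches us how to prune the others.

Fix an integer $a\ge4$. In a *pruning instance*, each node $u$ of a set $U\subseteq[k]$ has a list $B_u\subseteq[k]$ of size $D\ge1$. Each listed pair has a known integer $\tau_{ux}$ with $|\tau_{ux}|\le M+1$. A probe reveals whether the pair is *low*, *clean* or neither, where

$$\text{low}\ \Rightarrow\ \phi_x\le\phi_u+\tau_{ux},\qquad\quad\text{clean}\ \Rightarrow\ \phi_x>\phi_u+\tau_{ux}.\tag{7}$$

Let $Y$ be the number of listed pairs that are not clean, and put

$$\mathcal E=Lk/a+a^2Y/D.$$

**Lemma 3.** *With $Ca^7k$ probes and in polynomial time, one can compute sets $K_u\subseteq B_u$ of size at most $D/4$ with the following property. The expected number of nodes that have a low pair in $B_u$ but none in $K_u$ is at most $CL^2\mathcal E$.*

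*Proof of Theorem 3.* Start with all nodes active and $B_u=[k]$. A stage with list size $D$ proceeds as follows.

Each active node probes $a^3$ independent uniform members of its list, and becomes inactive if it finds a link. Let $U$ be the set of nodes that stay active. Compute $\psi\in\{0,\dots,M\}^k$ such that $\psi_x-\psi_u$ lies in the reported interval of every sampled miss. These are difference constraints that $\phi$ satisfies, so the Bellman–Ford algorithm finds a solution.

Call a listed pair clean if it is a miss whose interval contains $\psi_x-\psi_u$. We bound the expected number $Y$ of other pairs in the lists of $U$.

A fixed vector that disagrees with $y$ listed misses survives the sample with probability at most $e^{-a^3y/D}$. There are $(M+1)^k$ vectors, so by a union bound $\psi$ disagrees with at most $CkDL/a^3$ misses in expectation. A node whose list has a fraction $p$ of links stays active with probability $(1-p)^{a^3}$. It therefore contributes at most $Dp(1-p)^{a^3}\le D/a^3$ links in expectation. Hence

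$$\mathbb EY\le CkDL/a^3,\qquad\mathbb E\,\mathcal E\le CLk/a.$$

Call a hit low if its reported interval contains a point that is at most $\psi_x-\psi_u$. If $\psi_x-\psi_u\in T_{ux}$, set $\tau_{ux}=M$. Otherwise let $\tau_{ux}$ be the largest element of $T_{ux}\cup\{-M-1\}$ below $\psi_x-\psi_u$.

Then (7) holds. For a clean pair, $\phi_x-\phi_u$ and $\psi_x-\psi_u$ lie in the same gap of $T_{ux}$, so both exceed $\tau_{ux}$. For a low pair, either $\tau_{ux}=M$, or the reported interval lies entirely below $\psi_x-\psi_u$ and so ends at or before $\tau_{ux}$.

The mirror instance replaces $\phi,\psi,T_{ux}$ by $M-\phi,\ M-\psi,\ -T_{ux}$. It has the same clean pairs, and every hit is low in at least one of the two instances. Apply Lemma 3 to both. Replace $B_u$ by the union of its two output sets, padded to size $\lfloor D/2\rfloor$. In expectation, at most $CL^3k/a$ active nodes lose their last hit in this stage.

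When $D=1$, the sampling step probes every list in full and we stop. There are $O(L)$ stages, and a node can fail only by losing its last hit. Taking $a=\lceil CL^4/\gamma\rceil$ proves the theorem. ∎

#### 4.2.1 Proof of Lemma 3

For each node $u$ with a low pair, let $(u,x_u)$ be the first one in its list. We use a test that favors these pairs slightly, and then amplify its advantage.

**Lemma 4.** *For $u\in U$, let $\mu_u$ be a known distribution on $B_u$ with all masses at most $8a^2/D$. Let $P$ be a set of nodes $u$ for which $x_u$ is defined and $\mu_u(x_u)>0$. Suppose membership of $u$ in $P$ can be decided by probing all of $B_u$. For a function $f$ on listed pairs, write*

$$\bar f(u,x)=f(u,x)-\sum_{x'}\mu_u(x')f(u,x'),\qquad\mathrm{Adv}(f)=\sum_{u\in P}\bar f(u,x_u).$$

*With $Ca^5k$ probes and in polynomial time, one can compute $f$ with $|f|\le1$ and*

$$\mathbb E\,\mathrm{Adv}(f)\ge c|P|/L^2-C\mathcal E.$$

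Start with $\mu_u$ uniform on $B_u$ and $K_u$ empty. In each round $t=1,\dots,a^2$, do the following for all $u\in U$.

1. Add to $K_u$ every $x$ with $\mu_u(x)>4a^2/D$. Remove the mass of these elements and spread it uniformly over $B_u$.
2. Apply Lemma 4 to $P_t=\{u:x_u\text{ is defined and }x_u\notin K_u\}$, obtaining a single function $f_t$.
3. Multiply each $\mu_u(x)$ by $1+\bar f_t(u,x)/a$.

After step 1 all masses are at most $(4a^2+1)/D$, so Lemma 4 applies. Step 3 keeps $\mu_u$ a distribution, and its factors are at least $1/2$. Each round adds at most $D/(4a^2)$ elements to $K_u$, so $|K_u|\le D/4$ at the end.

As long as $x_u\notin K_u$, step 1 does not decrease $\mu_u(x_u)$. This mass starts at $1/D$ and never exceeds $1$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$kL\ \ge\ \sum_t\sum_{u\in P_t}\log\Big(1+\frac{\bar f_t(u,x_u)}a\Big)\ \ge\ \frac1a\sum_t\mathrm{Adv}(f_t)-4k.$$

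The average advantage over the $a^2$ rounds is therefore at most $5Lk/a\le5\mathcal E$. The sets $P_t$ decrease, so Lemma 4 gives $\mathbb E|P_{a^2}|\le CL^2\mathcal E$. Every node that loses all its low pairs belongs to $P_{a^2}$. ∎

#### 4.2.2 Proof of Lemma 4

Think of $\phi_u+\tau_{ux}$ as the *bid* of $u$ for $x$. By (7), the bid of a low pair exceeds every clean bid for the same $x$. A typical listed pair, in contrast, is exchangeable with the other bidders for $x$. We turn this difference into a statistic that depends on only a few hidden positions, and then learn a surrogate for that statistic.

*Step 1: Pivots.* Let $s=\lceil a^3k/D\rceil$. Draw independent uniform nodes $Z_1,\dots,Z_s\in[k]$, and probe the full lists of those in $U$. Independently for each $x$ and $l$, let $x$ *accept* draw $l$ with probability $D\mu_{Z_l}(x)/(8a^2)$ if $Z_l\in P$, and with probability zero otherwise. The first two draws that $x$ accepts are its *pivots* $z_1(x),z_2(x)$.

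We *flag* $x$ if it accepts fewer than two draws, or if one of the pairs $(z_i(x),x)$ is not clean.

For the analysis, continue the draws forever. Let $W(x)=\sum_{u\in P}\mu_u(x)$. Every $x$ with $W(x)>0$ then has two pivots. They are independent, and each equals $z\in P$ with probability $\mu_z(x)/W(x)$. The pivots of different nodes $x$ may be dependent, which will not matter.

Each draw is accepted by $x$ with probability $p_x=DW(x)/(8a^2k)$. By Markov's inequality, the second acceptance comes after draw $s$ with probability at most $2/(p_xs)$. Let $\nu_u$ be the $\mu_u$-mass of the flagged nodes. Then

$$\mathbb E\sum_{u\in P}\nu_u\ \le\ \sum_{x:\,W(x)>0}\frac{2W(x)}{p_xs}+2\cdot\frac{8a^2}D\,Y\ \le\ \frac{16k}a+\frac{16a^2Y}D\ \le\ 16\,\mathcal E.\tag{8}$$

*Step 2: A statistic with a large advantage.* Let $h(y)=\log(1+|y|)$ and $g(y)=\mathrm{sign}(y)\,h(y)$. For $\rho_1,\rho_2\ge1$ and every real $y$,

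$$g(\rho_1-y)+g(\rho_2-y)-\tfrac12h(\rho_1-\rho_2)\ \ge\ \log2-2g(y)-\tfrac12h(y).\tag{9}$$

To prove this, let $\rho=\max\{\rho_1,\rho_2\}$, so that $\rho\ge1+|\rho_1-\rho_2|$. Since $1+v\ge2\sqrt v$ for $v\ge0$,

$$g(\rho-y)-g(-y)=\int_0^\rho\frac{dv}{1+|v-y|}\ \ge\ \log\Big(1+\frac\rho{1+|y|}\Big)\ \ge\ \log2+\tfrac12h(\rho_1-\rho_2)-\tfrac12h(y).$$

The other $g$ term in (9) is at least $g(-y)=-g(y)$. This proves (9).

For $i=1,2$, define

$$t_i(u,x)=\tau_{ux}-\tau_{z_i(x)\,x},\qquad\rho_i(u,x)=t_i(u,x)+\phi_u-\phi_{z_i(x)}.$$

Thus $\rho_i$ is the bid of $u$ minus the bid of the $i$th pivot, and $|\rho_i|\le4M$. If $x_u$ is not flagged, then (7) and integrality give $\rho_i(u,x_u)\ge1$.

For unflagged $x$, put

$$F(u,x)=\frac12\sum_{i,j=1}^2\ \sum_{x'\text{ unflagged}}\mu_u(x')\,g\big(\rho_i(u,x)-\rho_j(u,x')\big)\ -\ \frac12h\big(\rho_1(u,x)-\rho_2(u,x)\big).$$

For flagged $x$, put $F(u,x)=C_0L$, where $C_0L$ bounds the right side of (9) for $|y|\le4M$. The position $\phi_u$ cancels in every term. Hence $F$ depends on the hidden positions only through those of $Z_1,\dots,Z_s$.

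Let $u\in P$. Average (9) over $y=\rho_j(u,x')$, with $j$ uniform and $x'\sim\mu_u$. Whether or not $x_u$ is flagged, we get

$$F(u,x_u)\ \ge\ \log2-\frac12\sum_{j=1}^2\sum_x\mu_u(x)\Big[2g(\rho_j(u,x))+\tfrac12h(\rho_j(u,x))\Big]-CL\nu_u.\tag{10}$$

In the average of $F(u,\cdot)$ under $\mu_u$, the $g$ terms cancel exactly because $g$ is odd. Therefore

$$\sum_x\mu_u(x)F(u,x)\ \le\ -\frac12\sum_x\mu_u(x)\,h\big(\rho_1(u,x)-\rho_2(u,x)\big)+CL\nu_u.\tag{11}$$

Subtract (11) from (10), sum over $u\in P$, and take expectations. For fixed $x$, the weights $\mu_u(x)/W(x)$ make $u$ a third independent draw from the law of the pivots of $x$. Under these weights, each of $\rho_1$, $\rho_2$ and $\rho_1-\rho_2$ is a difference of two independent bids with the same law. So the $g$ terms have mean zero and the $h$ terms cancel. By (8),

$$\mathbb E\,\mathrm{Adv}(F)\ \ge\ |P|\log2-CL\,\mathcal E.\tag{12}$$

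*Step 3: Removing the hidden positions.* Let $N=16M+1$. Let $\chi$ range over the functions $\cos(\omega\,\cdot)$ and $\sin(\omega\,\cdot)$ with $\omega=2\pi m/N$ and $|m|\le8M$. Let $\alpha,\beta$ range over the $\pm1$-valued functions on $\{Z_1,\dots,Z_s\}$.

Let $\mathcal F$ consist of $\pm\mathbf 1\{x\text{ flagged}\}$ and of the following functions, with $i,j\in\{1,2\}$, each set to zero at flagged $x$:

$$\sum_{x'\text{ unflagged}}\mu_u(x')\,\alpha(z_i(x))\,\beta(z_j(x'))\,\chi\big(t_i(u,x)-t_j(u,x')\big),$$

$$\alpha(z_1(x))\,\beta(z_2(x))\,\chi\big(t_1(u,x)-t_2(u,x)\big).$$

These functions are bounded by $1$ and can be evaluated without further probes. The class is closed under negation, and $\log|\mathcal F|\le C(s+L)$.

Regard $g$ and $h$ on $\{-8M,\dots,8M\}$ as functions on $\mathbb Z/N\mathbb Z$. Their maxima and cyclic total variations are $O(L)$. Summation by parts bounds their $m$th Fourier coefficients by $CL/(1+|m|)$. The absolute values of the coefficients thus sum to $O(L^2)$.

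Each argument of $g$ or $h$ in $F$ has the form $t-\phi_z+\phi_{z'}$, where $t$ is known and $z,z'$ are pivots. Each Fourier character factors as

$$e^{\mathrm i\omega t}\,e^{-\mathrm i\omega\phi_z}\,e^{\mathrm i\omega\phi_{z'}}.$$

Expand the three factors into real and imaginary parts. A $[-1,1]$-valued function is a convex combination of $\pm1$-valued ones. Hence $F$ is a linear combination of members of $\mathcal F$ whose coefficients have total absolute value $O(L^2)$. Since $\mathrm{Adv}$ is linear, (12) gives

$$\mathbb E\max_{f\in\mathcal F}\mathrm{Adv}(f)\ \ge\ c|P|/L^2-C\mathcal E.\tag{13}$$

*Step 4: Learning the test.* Draw $a^2s$ fresh independent uniform nodes and probe their lists. Let $\widehat{\mathrm{Adv}}(f)$ be $k$ times the sample mean of $\mathbf 1\{u\in P\}\,\bar f(u,x_u)$. Conditionally on Step 1, Hoeffding's inequality and a union bound give

$$\mathbb E\max_{f\in\mathcal F}\big|\widehat{\mathrm{Adv}}(f)-\mathrm{Adv}(f)\big|\ \le\ Ck\sqrt{\frac{s+L}{a^2s}}\ \le\ C\mathcal E.\tag{14}$$

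For each of the $O(M)$ choices of $\chi$ and of the form of $f$, the quantity $\widehat{\mathrm{Adv}}(f)$ is an explicit bilinear form in $\alpha$ and $\beta$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any real matrix $A$, finds sign vectors for which $\alpha^{\mathsf T}A\beta$ is at least an absolute positive constant times its maximum over sign vectors.

Apply this algorithm to each choice, and return the best function found, including the two flag functions among the candidates. Its empirical advantage is at least $c\max_{f\in\mathcal F}\widehat{\mathrm{Adv}}(f)$. The required bound follows from (13) and (14). Since $D\le k$, the number of probes is at most $(s+a^2s)D\le Ca^5k$. ∎

### 4.3 Proof of Theorem 2: Information-theoretic lower bound

(a) Let $N_e$ be the expected number of comparisons on $e$ under $w$. We may assume these are finite. Put $q_e=N_e/\ell_e^2$.

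Fix $i\ne j$, take a minimizer $v\in[0,1]^n$ in (1), and set $\theta'=\theta+3\varepsilon v$. No output is $\varepsilon$-accurate for both $\theta$ and $\theta'$. So some event has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta'$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) then gives

$$\sum_eN_e\,\mathrm{KL}_e\ \ge\ (1-2\delta)\log\frac{1-\delta}\delta\ \ge\ c\log(1/\delta).$$

Here $\mathrm{KL}_e$ is the divergence between the laws of one comparison on $e$ under $\theta$ and $\theta'$.

The gap on $e$ changes by at most $3$, so its Fisher information changes by at most a constant factor. Hence $\mathrm{KL}_e\le C\varepsilon^2(\nabla_ev)^2/\ell_e^2$. By (1),

$$R_q(i,j)\le\frac{C\varepsilon^2}{\log(1/\delta)}\quad\text{for all }i,j.\tag{15}$$

Rescaling $q$ to be feasible in (2) shows that $\sum_eN_e\ge c\,\Gamma\varepsilon^{-2}\log(1/\delta)$.

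(b) Let $h=\lceil\log n\rceil$. Place one item at each integer log score strictly between $-h$ and $h$. Split the other items as evenly as possible between $-h$ and $h$.

Use a star with conductance $3$ on each edge within each large group. Join the two hubs by a path through the intermediate items, with conductance $6h$ on each edge. All resistances are then at most $1$, so $\Gamma\le C(n+h^2)\le Cn$.

The pairs crossing the cut $\{i:\theta_i<0\}$ satisfy

$$\sum_e\ell_e^{-2}\le\Big(\sum_{\theta_i<0}e^{\theta_i}\Big)\Big(\sum_{\theta_j\ge0}e^{-\theta_j}\Big)\le C.$$

Fix a design with $N$ comparisons and relabel the items uniformly at random. The expected conductance of this cut is at most $CN/n^2$. By (1) and (15), it must be at least $c\,\varepsilon^{-2}\log(1/\delta)$ for every relabeling. This proves (b). ∎

### 4.4 Proof of Proposition 1: The oracle budget

All lengths are at least $2$, so $\Lambda\ge4n$.

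Let $S$ be $r$-separated with $|S|\ge2$, and let $q$ be feasible in (2). For $s\in S$, put $v^s_i=\min\{d(s,i),r/2\}$. This function vanishes at $s$ and equals $r/2$ at the other points of $S$. By (1),

$$\sum_eq_e(\nabla_ev^s)^2\ge r^2/4.$$

The balls of radius $r/2$ around the points of $S$ are disjoint. So on each edge at most two of the functions $v^s$ change, and each changes by at most $\ell_e$. Summing over $s$ gives $|S|r^2/4\le2\sum_eq_e\ell_e^2$. Hence $\Lambda\le8\Gamma$.

For the upper bounds, consider a path of length $\rho$ with conductances $q_e=A\rho/\ell_e$. It has resistance $1/A$ and cost $A\rho^2$. Superposing such paths adds their costs and can only lower resistances, and resistance satisfies the triangle inequality. Joining every item to one root with $A=2$ gives $\Gamma\le2n\max_{i,j}d(i,j)^2$.

Finally, let $S_0=[n]$, and let $S_{j+1}$ be a maximal $2^{j+1}$-separated subset of $S_j$. Let $J$ be the first index with $|S_J|=1$. Since $\max_{i,j}d(i,j)^2\le\Lambda$, we have $J\le C\log\Lambda$. For each $j<J$, join every point of $S_j\setminus S_{j+1}$ to $S_{j+1}$ by a path of length at most $2^{j+1}$, using $A=2J$. Every item is then within resistance $1/2$ of the single point of $S_J$. The cost is at most

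$$\sum_{j<J}2J\,|S_j|\,4^{j+1}\le8J^2\Lambda.\qquad∎$$

## 5. Discussion

When comparisons can be chosen adaptively, the cost of learning all BTL score ratios is governed by the oracle budget $\Gamma$. The spectral gap, the degrees and the dynamic range matter only through this quantity. Not knowing the scores adds $\Gamma\,\mathrm{polylog}(\Gamma/\delta)$ comparisons, independently of the target accuracy, to a term that is optimal up to a constant for $\delta\le1/n$.

The exponent of the logarithm in the pilot is large. We have not optimized it or tested the algorithm numerically, and a practical pilot with a small exponent remains to be found. It is also natural to ask whether the oracle budget can be matched for choices among more than two items.
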